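# Scheduled Games and the Optimal Value of Combinatorial Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) over $n$ categorical variables with $d$ values each is usually run with a budget far too small to locate the global optimum. Bal et al. (2025) proposed to aim instead for equilibria of a game among the variables, and asked how good such points are. We compare them with the best expected value $V_T$ that *any* algorithm can reach with $T$ evaluations, and we determine $V_T$ up to a factor $O(\log^3 n)$.

The result holds for every budget above a fixed polynomial in $nd$ and for every unstructured Gaussian process prior. This class contains the RBF and Matérn kernels on one-hot inputs, their additive versions, and all Gaussian NK landscapes. The answer is an explicit functional of the kernel, attained by the equilibrium of a game in which coalitions of variables move once, in a fixed order. For polynomial budgets, single variables suffice.

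For rugged RBF landscapes we also answer the price-of-anarchy question. Approximate equilibria can be a vanishing fraction of the global optimum, yet every equilibrium that a polynomial-budget algorithm finds is within a constant factor of $V_T$.

## 1 Introduction

A protein with $n$ sites has $20^n$ variants, and a laboratory can measure very few of them. The usual guarantees of BO concern convergence to the global optimum and say little in this regime. If the correlation length of the prior is much smaller than $n$, then polynomially many random sequences have almost independent values. The maximum information gain is then linear in the budget, and regret bounds based on it do not decay.

Bal et al. (2025) responded by changing the target. Their method, GameOpt, treats the variables as players with a common reward and converges to approximate Nash equilibria of the objective. They left two questions open. The first is whether these equilibria satisfy a price-of-anarchy bound on unstructured domains, as they do for submodular objectives. The second is how variables should be grouped into players.

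Both questions depend on a more basic one: *how good a design can be found with a given budget?* We answer it for all unstructured kernels. The answer is itself a game, and it prescribes how to group the variables.

**Contributions.**

- We define functionals $G_1\le\dots\le G_n$ of the kernel and prove that, for $T=(nd)^{\Theta(r)}$,
$$c\,G_r\sqrt{\log d}\ \le\ V_T\ \le\ C\,G_r\sqrt{\log d}\,\log^3 n .$$
The interactions may have any order and any overlap pattern. The upper bound allows exact evaluations, full adaptivity and unlimited computation (Theorem 4.3).
- We attain the lower bound from noisy evaluations with SchedOpt, which never revisits a decision. For polynomial budgets, one pass of single-variable best responses in the best order is optimal up to $O(\log^2 n)$. For radial kernels any order works, and the factor is $O(\sqrt{\log T/\log d})$ (Theorem 5.1).
- For rugged RBF landscapes, we show that the price of anarchy of approximate equilibria vanishes against the global optimum. Against $V_T$, and among equilibria that can be found, it is bounded below. The second statement fails for general kernels (Theorem 5.2).

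## 2 Problem Statement and Background

**Problem statement.** Let $\mathcal X=[d]^n$ with $n,d\ge2$. We call the coordinates *sites*. The objective $f$ is drawn from a known centered Gaussian process. An algorithm adaptively chooses $x^1,\dots,x^T$, observes each $f(x^t)$ with independent $\mathcal N(0,\sigma^2)$ noise, and outputs any $\hat x\in\mathcal X$. Here $0\le\sigma\le1$, and randomization is allowed. The *Bayes-optimal value* is
$$V_T=\sup_{\text{algorithms}}\mathbb E f(\hat x).$$
A blind guess has value zero. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Gaussian processes on unstructured domains.** We call a kernel *unstructured* if
$$k(x,y)=\sum_{S\subseteq[n]}\pi_S\,\mathbf 1[x_S=y_S],\qquad \pi_S\ge0. \tag{1}$$
Equivalently,
$$f(x)=\sum_S\sqrt{\pi_S}\,g_S(x_S), \tag{2}$$
where all the variables $g_S(z)$, $z\in[d]^S$, are independent standard Gaussians. We fix the scale by assuming $\sum_S\pi_S=1$ and $\pi_\emptyset\le\frac12$, and we regard $\pi$ as the law of a random set.

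These are exactly the kernels that depend only on the set of sites where $x$ and $y$ agree and that are valid for every alphabet size. Indeed, Möbius inversion puts any function of that set in the form (1) with real coefficients. The eigenvalues are then $\sum_{S\supseteq U}\pi_Sd^{\,n-|S|}$ for $U\subseteq[n]$ (Appendix A), and letting $d\to\infty$ forces $\pi_U\ge0$.

If $S$ contains each site $i$ independently with probability $p_i$, then (1) is the RBF kernel on one-hot inputs with one lengthscale per site. This is the kernel of COMBO and CASMOPOLITAN (Doumont et al., 2025). Mixtures give the Matérn and rational quadratic kernels. A uniform $\pi$ on a list of neighborhoods gives the Gaussian NK models (Kauffman & Weinberger, 1989; Hwang et al., 2018).

**Equilibria.** A point is an *$\epsilon$-equilibrium* of $f$ if no change at a single site raises $f$ by more than $\epsilon$.

## 3 SchedOpt algorithm

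Suppose groups of sites are fixed one after another. An interaction $S$ is decided by the last group that meets it. If that group meets $S$ in at most $r$ sites, the interaction can be learned from $(nd)^{O(r)}$ evaluations, however large $S$ and the group are.

**Definition 3.1 (Schedule).** A *schedule* is an ordered partition $W_1,\dots,W_m$ of $[n]$ into *coalitions*. The *tail* of a nonempty set $S$ is its intersection with the last coalition that meets it.

An *$r$-allocation* consists of numbers $a_{S,i}\ge0$ with $\sum_ia_{S,i}\le\pi_S$, where $a_{S,i}=0$ unless $i\in\operatorname{tail}(S)$ and $|\operatorname{tail}(S)|\le r$. The *load* of site $i$ is $v_i=\sum_Sa_{S,i}$. For $1\le r\le n$, define
$$G_r=\max_{\text{schedules}}\ \max_{r\text{-allocations}}\ \sum_{i=1}^n\sqrt{v_i}. \tag{3}$$

Thus $1/\sqrt2\le G_1\le\dots\le G_n\le\sqrt n$.

**The two extreme cases.** For $r=1$, splitting all coalitions into singletons loses nothing. Let $\kappa(A)=\sum_{S\subseteq A}\pi_S$ be the covariance of two points that agree exactly on $A$. Then
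$$G_1=\max_{\emptyset=A_0\subsetneq\dots\subsetneq A_n=[n]}\ \sum_{j=1}^n\sqrt{\kappa(A_j)-\kappa(A_{j-1})}. \tag{4}$$
For $r=n$, a single coalition is optimal.

There is a geometric way to compare the two. Consider the base polytope $\sum_{S\neq\emptyset}\pi_S\operatorname{conv}\{e_i:i\in S\}$, whose vertices correspond to orders of the sites (Edmonds, 1970). Then $G_n$ maximizes $\sum_i\sqrt{v_i}$ over the whole polytope, and $G_1$ maximizes it over the vertices. We will see that $G_n$ governs the global optimum and $G_1$ governs what a polynomial budget can find.

**The game.** Let $\mathsf E_i$ average a function over site $i$. The ANOVA components of $f$ are
$$f^U=\prod_{i\in U}(I-\mathsf E_i)\prod_{i\notin U}\mathsf E_i\,f,\qquad U\subseteq[n].$$
Given a schedule, write $W_{\le j}=W_1\cup\dots\cup W_j$. Player $j$ controls $x_{W_j}$ and receives
$$u_j=\sum\big\{f^U:\ U\subseteq W_{\le j},\ 1\le|U\cap W_j|\le r\big\}. \tag{5}$$
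This reward ignores later players, so one pass of best responses reaches the Nash equilibrium. With singleton coalitions, each site picks the letter with the best average value over uniformly random choices at the later sites.

### 3.1 Equilibrium finding subroutine

The rewards can be estimated from random completions, as in the low-degree algorithm of Linial et al. (1993).

> **Algorithm 1: SchedOpt**
>
> **Input:** a schedule, an order $r$, a sample size $N$, and $\beta=12n\log d$.
>
> For $j=1,\dots,m$:
>
> 1. Draw $z^1,\dots,z^N$ independently, equal to $\hat x$ on the earlier coalitions and uniform elsewhere. Obtain their evaluations $Y_1,\dots,Y_N$.
> 2. For $y\in[d]^{W_j}$, set
> $$\hat u_j(y)=\sum_{U\subseteq W_j,\ 1\le|U|\le r}\ \frac1N\sum_{s=1}^NY_s\prod_{i\in U}\big(d\,\mathbf 1[z_i^s=y_i]-1\big).$$
> 3. Choose $\hat x_{W_j}=y$ with probability proportional to $e^{\beta\hat u_j(y)}$.
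>
> **Return** $\hat x$.

For $r=1$ the algorithm runs in polynomial time.

### 3.2 Related work

Bal et al. (2025) bound the number of evaluations needed to reach an $\epsilon$-equilibrium, using the information gain of Srinivas et al. (2010). They do not bound its value. The lower bounds of Scarlett et al. (2017) and Iwazaki (2026) concern convergence rates on continuous domains of fixed dimension.

In probability theory, (2) is the nonhierarchical generalized random energy model. Bolthausen & Kistler (2006) computed its free energy for fixed $n$ and $d\to\infty$, with no limit on evaluations.

The closest result to ours is by Addario-Berry & Maillard (2020). They found the exact query threshold of the continuous random energy model, in which $d=2$ and the interacting sets are the prefixes $\{1,\dots,j\}$. Their threshold is a continuum form of (4). For that family their result is sharper than ours, but its proof relies on the tree structure. Our use of Gaussian comparison to analyze a greedy rule follows theirs. A related greedy rule appears in Gamarnik & Li (2018).

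Without a tree, an algorithm can explore interactions in any order. This difficulty also arises when querying a random graph for a clique or another subgraph (Conlon et al., 2019; Feige et al., 2020; Alweiss et al., 2021). There the interactions are pairwise. We need bounds that lose no power of the interaction order.

Our converse uses three known ideas: sample compression (Littlestone & Warmuth, 1986), time-stamped descriptions of an online process (Ben-David et al., 2009), and sequential chaining (Rakhlin et al., 2015). The new step is a duality between schedules and such descriptions. Improving equilibria through designed rewards or sequential moves is also an established idea (Marden & Wierman, 2013; Paes Leme et al., 2012).

## 4 Sample-Complexity Guarantees

All statements in this section hold for every unstructured kernel. Let $b_d$ be the expected maximum of $d$ independent standard Gaussians. It satisfies $b_d>\frac12$ and $b_d\ge c\sqrt{\log d}$.

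**Theorem 4.1 (Value of the scheduled game).** Fix $r$ and a schedule attaining $G_r$. The equilibrium $x^{\rm eq}$ of the game (5) satisfies $\mathbb Ef(x^{\rm eq})\ge b_dG_r$. For an absolute constant $C_0\ge1$, SchedOpt achieves $\mathbb Ef(\hat x)\ge\frac12b_dG_r$ with at most $(nd)^{C_0r}$ evaluations.

**Theorem 4.2 (Converse).** Let $h=1$ if $r=1$, and $h=\lceil\log_2(n+1)\rceil$ otherwise. For every $1\le r\le n$ and $T\ge1$, even with exact evaluations,
$$V_T\le C\,h\,G_r\log n\,\sqrt{\log(nd)+\frac{\log n\,\log(nT)}{r}}.$$

The proofs are in Appendices A and B. Together the two theorems give our main result.

**Theorem 4.3 (Optimal value of combinatorial BO).** Let $T\ge(nd)^{C_0}$ and put
$$r=\min\Big\{n,\Big\lfloor\frac{\log T}{C_0\log(nd)}\Big\rfloor\Big\}.$$
Then
$$c\,G_r\sqrt{\log d}\ \le\ V_T\ \le\ C\,G_r\sqrt{\log d}\,\log^3n.$$
If moreover $T\le(nd)^A$, then
$$c\,G_1\sqrt{\log d}\ \le\ V_T\ \le\ C\sqrt A\,G_1\sqrt{\log d}\,\log^2n.$$

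*Proof.* The lower bounds follow from Theorem 4.1. If $r<n$, then $\log T\le2C_0r\log(nd)$, and we apply Theorem 4.2 together with $\log(nd)\le C\log n\log d$. If $r=n$, then $V_T\le\mathbb E\max f$. This is the value of $d^n$ exact evaluations, to which we apply Theorem 4.2. The last upper bound is Theorem 4.2 with $r=1$. ∎

Up to logarithms, then, nothing is gained by backtracking, keeping a population, recombining sequences or maximizing an acquisition function exactly. One grouping and one order, both chosen before any data are seen, do as well.

**Idea of the converse.** Order the interactions of the output by the time at which the algorithm first queried them. If a short description specifies $\hat x_S$ by the time $g_S(\hat x_S)$ is revealed, then a union bound over descriptions controls that term. Under the descriptions we build, a term escapes only if it is among the earliest at one of its sites. We show that these early terms can be arranged into schedules, so their total weight is controlled by $G_r$.

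## 5 Application to Protein Design

We now specialize to standard priors for sequence landscapes and return to the questions of Bal et al. (2025).

### 5.1 Kernels

Call a kernel *radial* if its value at Hamming distance $s$ is $k_s=\int_{[0,1]}(1-p)^s\,w(dp)$ for a probability measure $w$. This covers the RBF, Matérn and rational quadratic kernels on one-hot inputs. Every order of the sites attains
$$G_1=\sum_{s=0}^{n-1}\sqrt{k_s-k_{s+1}},$$
so the one-pass algorithm needs no knowledge of the kernel. For these kernels most of the logarithms disappear (Appendix C).

**Theorem 5.1.** For every radial kernel and every $T\ge1$, we have $V_T\le C\,G_1\sqrt{\log(ndT)}$.

The RBF kernel with correlation length $\ell\in[2,n]$ is $k_s=(1-1/\ell)^s$. It has $G_1\asymp\sqrt\ell$, whereas $G_n\ge\sqrt{n/2}$.

### 5.2 Results

**Theorem 5.2 (Price of anarchy).** Let $n\to\infty$ with $d\le n$ and exact evaluations. In (a) and (b), take the RBF kernel with $2\le\ell\le n^{1-\alpha}$ for a fixed $\alpha\in(0,1)$.

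(a) Fix $a>0$. With probability tending to one, best-response dynamics finds an $n^{-a}$-equilibrium using polynomially many evaluations. The ratio of its value to $\max f$ tends to zero in probability.

(b) Fix $A\ge1$. For any algorithm with at most $n^A$ evaluations,
$$\mathbb P\Big(\hat x\text{ is an }\ell^{-1/2}\text{-equilibrium and }f(\hat x)\le\sqrt{\alpha\,\ell\log n}\Big)\to0.$$

(c) Let $\pi_{[n]}=\frac12$ and $\pi_{\{i\}}=\frac1{2n}$ for every $i$. With probability tending to one, steepest ascent from a fixed point stops at an exact equilibrium of value $O(\sqrt{\log n})$. However, $G_1\ge\sqrt{n/2}$.

The proof is in Appendix D.

**Quality of equilibria.** Part (a) rules out a constant price of anarchy for the approximate equilibria that GameOpt is proved to return.

Part (b) gives the guarantee that does hold. Theorem 5.1 yields $V_T\le C\sqrt{A\ell\log n}$ for $T\le n^A$. So, with high probability, any equilibrium found within this budget is worth at least $c\sqrt{\alpha/A}\,V_T$, however it was selected. The tolerance $\ell^{-1/2}$ is the order of a typical single-mutation effect.

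Part (c) concerns an additive trend plus independent roughness. There the common-reward game can lose a factor $\sqrt{n/\log n}$ against the scheduled game.

**Grouping of players.** For the RBF kernel, take a last coalition of $s=\min\{n,\lceil r\ell/2\rceil\}$ sites. A random $S$ meets it with probability at least $1-e^{-1/2}$. Given that it does, Markov's inequality shows that it meets it in at most $r$ sites with probability at least $\frac12$. Splitting these weights equally gives
$$G_r\ge c\sqrt{\min\{n,r\ell\}}.$$

Suppose instead that every coalition has at most $r\le\ell$ sites, so that its actions can be enumerated. A site followed by $s'$ sites in later coalitions has load at most $\ell^{-1}(1-1/\ell)^{s'}$. The sum in (3) is then at most $(r+2\ell)/\sqrt\ell\le3\sqrt\ell$. The gain in (3) therefore comes from large coalitions that meet each interaction in few sites.

### 5.3 Further discussion and limitations

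**Logarithmic factors.** We do not know the best exponent of $\log n$ in Theorem 4.3. It is at least $\frac12$: for $\pi_{[n]}=1$ and $d=2$ we have $G_1=1$, while polynomially many evaluations reach order $\sqrt{\log n}$. Our bounds describe scaling and are not numerical predictions for laboratory budgets.

**Computation.** The best schedule costs no evaluations, but we give no efficient way to find it for a general $\pi$. For $r>1$, step 3 of Algorithm 1 may also be expensive.

**The prior.** The guarantees are Bayesian. Kernels on learned embeddings, such as those in the experiments of Bal et al. (2025), need not have the form (1).

## 6 Conclusions

We determined the optimal value of combinatorial BO, up to logarithmic factors, for all unstructured kernels and all budgets above a fixed polynomial. A game among coalitions that move once attains it. For rugged RBF landscapes, the equilibria of the original common-reward game that can be found are already within a constant factor of the best achievable. Removing the remaining logarithms and learning the schedule from data are open.

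# Appendix

## A Proof of Theorem 4.1

We use the Sudakov–Fernique inequality: if centered Gaussian vectors satisfy $\mathbb E(X_a-X_b)^2\ge\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max X\ge\mathbb E\max Y$.

**Independence.** The covariance matrix of $f$ is $\sum_S\pi_Sd^{\,n-|S|}\prod_{i\notin S}\mathsf E_i$. On the range of the orthogonal projection $f\mapsto f^U$, it acts as the scalar $\sum_{S\supseteq U}\pi_Sd^{\,n-|S|}$. Hence the fields $f^U$ are independent. So are $u_1,\dots,u_m$ and the remainder $f-\sum_ju_j$.

Sites that lie in no set of positive weight affect nothing, and we fix them arbitrarily. Every other site $i$ has $f^{\{i\}}$ of positive variance. Best responses, and hence the equilibrium, are therefore almost surely unique.

**One coalition.** Fix the actions of the players before $j$, and regard $u_j$ as a function of $y\in[d]^{W_j}$. It is a linear image of (2), so it is a sum of independent contributions, one for each $S$.

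If the tail of $S$ lies in $W_j$ and has size at most $r$, its contribution is $\sqrt{\pi_S}\,g_S$ minus a term that does not depend on $y$. For an optimal allocation we therefore have
$$\mathbb E\big(u_j(y)-u_j(y')\big)^2\ge2\sum_{i\in W_j:\ y_i\ne y_i'}v_i.$$
The right side is the increment variance of $\sum_{i\in W_j}\sqrt{v_i}\,\xi_{i,y_i}$, where the $\xi_{i,a}$ are independent standard Gaussians. Hence
$$\mathbb E\max_yu_j(y)\ge b_d\sum_{i\in W_j}\sqrt{v_i}. \tag{6}$$

The earlier equilibrium actions are independent of $u_j$, and $x^{\rm eq}$ is independent of the remainder. Summing (6) over $j$ gives $\mathbb Ef(x^{\rm eq})\ge b_dG_r$.

**Soft responses.** Consider the ideal version of Algorithm 1 that uses $u_j$ in place of $\hat u_j$. The same independence holds. Sampling proportionally to $e^{\beta u_j}$ loses at most $|W_j|\log d/\beta$ in expectation against the maximum. The ideal output therefore has expected value at least $b_dG_r-\frac1{12}$.

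**Estimation.** Condition on $f$ and the earlier actions. Then $\hat u_j(y)$ is an unbiased estimate of $u_j(y)$. Its term indexed by $U$ depends only on $y_U$ and has variance at most $d^r(\|f\|_\infty+1)^2/N$. There are at most $2(nd)^r$ pairs $(U,y_U)$, so
$$\mathbb E\|\hat u_j-u_j\|_\infty\le2(nd)^{2r}(\|f\|_\infty+1)/\sqrt N.$$

The two sampling distributions differ by at most $2\beta\|\hat u_j-u_j\|_\infty$ in total variation. Couple the real and ideal algorithms stage by stage. Their expected values differ by at most
$$8n\beta(nd)^{2r}\,\mathbb E\big[\|f\|_\infty(\|f\|_\infty+1)\big]/\sqrt N.$$
Since $\mathbb E\|f\|_\infty^2\le Cn\log d$, this is at most $\frac1{12}$ for some $N$ with $nN\le(nd)^{C_0r}$. The total loss is at most $\frac16<\frac12b_dG_r$. ∎

## B Proof of Theorem 4.2

### B.1 A maximal inequality

At the cost of one more evaluation, assume $\hat x=x^T$. Let $\mathcal F_0$ contain the algorithm's random seed and all observation noise. Let $\mathcal F_t$ contain in addition $g_S(x^s_S)$ for all $S$ and all $s\le t$. Then $x^t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the unrevealed variables in (2) are independent standard Gaussians.

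Call $(S,t)$ *new* if $x^t_S\ne x^s_S$ for every $s<t$. A *selector* is an array $\chi_{S,t}\in\{-1,0,1\}$ such that $\chi_{S,t}$ is $\mathcal F_{t-1}$-measurable and vanishes unless $(S,t)$ is new. Put
$$M(\chi)=\sum_{S,t}\chi_{S,t}\sqrt{\pi_S}\,g_S(x^t_S),\qquad Q(\chi)=\sum_{S,t}\chi_{S,t}^2\,\pi_S.$$

**Lemma B.1.** For any family of $N$ selectors and any $q>0$,
$$\mathbb E\max_\chi|M(\chi)|\,\mathbf 1[Q(\chi)\le q]\le\sqrt{2q\log(2N+1)}.$$

*Proof.* Successive conditioning gives $\mathbb Ee^{\eta M-\eta^2Q/2}=1$ for every real $\eta$. The maximum $Y$ therefore satisfies $\mathbb Ee^{\eta Y}\le(2N+1)e^{\eta^2q/2}$ for $\eta>0$. Apply Jensen's inequality and optimize over $\eta$. ∎

### B.2 Covering the early interactions

This subsection is deterministic. Fix $\lambda>0$ and any linear order of the sets $S$. In that order, partition $[0,1)$ into half-open intervals of lengths $\pi_S$. Write $S(\omega)$ for the set whose interval contains $\omega$. All subsets of $[0,1)$ below are finite unions of half-open intervals, and $|\cdot|$ denotes their length.

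Let $E_i=\{\omega:i\in S(\omega)\}$. Let $\theta_i$ be the largest $\theta\le1$ with $|E_i\cap[0,\theta)|\le\lambda r/2$, and put $F_i=E_i\cap[0,\theta_i)$. Thus $F_i$ is the early part of $E_i$. Either $F_i=E_i$ or $|F_i|=\lambda r/2$.

**Lemma B.2.** Let $\nu=G_r\sqrt\lambda$. There are $Z\subseteq[n]$ and $L\subseteq[0,1)$ such that
$$|Z|\le h\nu/\lambda,\qquad|L|\le4h\nu,\qquad F_i\subseteq L\ \text{ for every }i\notin Z.$$

*Proof.* A *placement* consists of a schedule and an assignment of some points $\omega$ to sites, subject to two rules:

- An assigned point $\omega$ goes to a site in the tail of $S(\omega)$, and this tail has size at most $r$.
- Each site receives length at most $\lambda$.

A placement defines an $r$-allocation. Since $v_i\le\sqrt{\lambda v_i}$, *the total length placed is at most $\nu$*.

Number the sites so that $\theta_1\le\dots\le\theta_n$.

*The case $r=1$.* Schedule the singletons in this order, and put $L=\bigcup_iF_i$ and $Z=\emptyset$. If $\omega\in L$ and $i'=\max S(\omega)$, then $\omega\in F_{i'}$. Assigning $\omega$ to $i'$ is therefore a placement, so $|L|\le\nu$.

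*The general case.* Let $p(\omega)=\#\{i:\theta_i\le\omega\}$. For $i\in S(\omega)$, we have $\omega\in F_i$ exactly when $i>p(\omega)$. Call such a pair $(\omega,i)$ *early*. It is *covered* if $\omega\in L$ or $i\in Z$. It has *level* $s\in\{1,\dots,h\}$ if the smallest dyadic interval of $\{0,\dots,2^h-1\}$ containing $p(\omega)$ and $i$ has $2^s$ elements.

Start with $Z=L=\emptyset$ and process $s=h,\dots,1$. Suppose all early pairs of level above $s$ are covered. It suffices to cover those of level $s$ by adding at most $\nu/\lambda$ sites to $Z$ and length at most $4\nu$ to $L$.

For each dyadic interval $I$ with $2^s$ elements, let $I_-$ and $I_+$ be its left and right halves, and set
$$B_I=(I_+\cap[n])\setminus Z,\qquad\Omega_I=\{\omega\notin L:p(\omega)\in I_-\}.$$
The uncovered pairs of level $s$ are exactly the pairs in the sets $\Omega_I\times B_I$ with $i\in S(\omega)$. In particular, for $i\in B_I$,
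$$\delta_i:=|E_i\cap\Omega_I|\le\lambda r/2.$$

We use schedules that begin with the coalition $[n]\setminus\bigcup_IB_I$, which contains $Z$. They continue with the sets $B_I$ from left to right, each one subdivided. Empty coalitions are omitted.

If $\omega\in\Omega_I$, any site of $S(\omega)$ to the right of $I$ forms an early pair of higher level with $\omega$, so it lies in $Z$. Consequently, if $S(\omega)$ meets $B_I$, its tail is determined by the subdivision of $B_I$ alone.

For each $I$, scan the sites $i\in B_I$ once. If at least $2\delta_i/r$ of $E_i\cap\Omega_I$ is still unclaimed, site $i$ claims exactly that length and joins a set $W_I$. Let $A_I$ be the claimed set, and let
$$\Gamma_I=\{\omega\in\Omega_I:\ S(\omega)\text{ has more than }r\text{ sites in }W_I\}.$$
Double counting gives
$$|\Gamma_I|\le\frac1r\sum_{i\in W_I}\delta_i=\frac12|A_I|,\qquad\text{so}\qquad|A_I\cup\Gamma_I|\le2|A_I\setminus\Gamma_I|. \tag{7}$$

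We now build three separate placements, each for all $I$ simultaneously.

1. Subdivide $B_I$ as $(B_I\setminus W_I,\,W_I)$. Assign each point of $A_I\setminus\Gamma_I$ to the site that claimed it. The loads are at most $2\delta_i/r\le\lambda$. By (7), $\sum_I|A_I\cup\Gamma_I|\le2\nu$.

2. Subdivide $B_I$ as $W_I$ followed by the singletons of $B_I\setminus W_I$. Take every $\omega\in\Omega_I\setminus A_I$ for which $S(\omega)$ meets $B_I\setminus W_I$, and assign it to the single site in its tail. Such a site $i$ failed to join $W_I$, so it receives less than $2\delta_i/r\le\lambda$.

3. Subdivide as in the first placement. Let each $i\in W_I$ in turn take as much as possible, up to length $\lambda$, of the part of $(E_i\cap\Omega_I)\setminus\Gamma_I$ not yet taken in this placement. At most $\nu/\lambda$ sites in total receive exactly $\lambda$.

Add these last sites to $Z$. Add to $L$ the sets $A_I\cup\Gamma_I$ and the points assigned in placements 2 and 3. Their total length is at most $4\nu$.

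Finally, take a previously uncovered pair $(\omega,i)\in\Omega_I\times B_I$ with $\omega\notin A_I\cup\Gamma_I$. If $i\notin W_I$, then $\omega$ was assigned in placement 2. If $i\in W_I$, then either $i$ received $\lambda$ in placement 3 or $\omega$ was assigned there. So every pair of level $s$ is covered. ∎

### B.3 Certificates

Put $K=hG_r\ge\frac12$ and $J=\lceil\log_2(2n)\rceil$, and let
$$\lambda_j=4^{-j},\qquad H=\log(nd)+\frac{\log n\,\log(nT)}r.$$

For each $1\le j<J$ with $\lambda_jr<2$, draw $n$ independent batches, each consisting of
$$m_j=\Big\lceil\frac{2\log(4n)}{\lambda_jr}\Big\rceil\le\frac{4\log(4n)}{\lambda_jr}$$
independent samples from $\pi$. Together they form a list $\mathcal D$ of at most $Cn^5$ sets. This list is independent of $f$ and of the run, and we add it to $\mathcal F_0$.

A *certificate* $c$ is a collection of *literals* $(i,a)\in[n]\times[d]$ and *pointers* $(R,s)\in\mathcal D\times[T]$. Set $\chi^c_{S,t}=1$ if $(S,t)$ is new and, for every $i\in S$, the certificate contains at least one of the following:

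- the literal $(i,x^t_i)$;
- a pointer $(R,s)$ with $i\in R$, $s\le t$ and $x^s_i=x^t_i$.

Otherwise set $\chi^c_{S,t}=0$. For each fixed $c$, this array is a selector.

Let $\tau_S=\min\{t:x^t_S=\hat x_S\}$. Call $c$ *truthful* if its literals have the form $(i,\hat x_i)$ and its pointers have the form $(R,\tau_R)$. Such a certificate *captures* $S$ if every $i\in S$ has a literal or lies in the set $R$ of a pointer with $\tau_R\le\tau_S$. Its *loss* is the total weight of the sets it does not capture.

If $c$ is truthful, then $\chi^c_{S,t}=1$ forces $x^t_S=\hat x_S$, and newness forces $t=\tau_S$. Hence
$$\chi^c_{S,t}=\mathbf 1[\,t=\tau_S\text{ and }c\text{ captures }S\,]. \tag{8}$$

Let $\mathcal C_j$ be the set of certificates with at most $K2^j$ literals and at most $64K2^j\log(4n)/r$ pointers. Counting gives
$$\log|\mathcal C_j|\le CK2^jH. \tag{9}$$

**Lemma B.3.** Condition on $f$ and the run. For each $0\le j\le J$, with probability at least $1-2^{-n}$, the set $\mathcal C_j$ contains a truthful certificate $c_j$ of loss at most $4K2^{-j}$. We may take $c_0$ to be empty and $c_J$ to consist of all $n$ literals of $\hat x$.

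*Proof.* The cases $j=0$ and $j=J$ follow from $4K\ge1$ and $K2^J\ge n$.

For the other $j$, order the sets by nondecreasing $\tau_S$ and apply Lemma B.2 with $\lambda=\lambda_j$. This gives $|Z|\le K2^j$ and $|L|\le4K2^{-j}$. Put the literals $(i,\hat x_i)$ for $i\in Z$ into $c_j$. It suffices to capture $S(\omega)$ for every $\omega\notin L$.

If $\lambda r\ge2$, then $F_i=E_i$ for all $i$. So $S(\omega)\subseteq Z$ for every $\omega\notin L$, and we are done.

Otherwise, represent a batch as $S(\omega_1),\dots,S(\omega_{m_j})$ with independent uniform points $\omega_l\in[0,1)$. Call the batch *good* if it hits every $F_i$ of length $\lambda r/2$ and has at most $4m_j|L|$ points in $L$. The first condition fails with probability at most $ne^{-m_j\lambda r/2}\le\frac14$. The second fails with probability at most $\frac14$ by Markov's inequality. So one of the $n$ batches is good with probability at least $1-2^{-n}$.

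Take a good batch, and add the truthful pointer to $S(\omega_l)$ for each $\omega_l\in L$. This uses at most $4m_j|L|\le64K2^j\log(4n)/r$ pointers.

Now let $\omega\notin L$ and $i\in S(\omega)\setminus Z$. Since $F_i\subseteq L$, we have $\omega\in E_i\setminus F_i$. So $F_i$ has length $\lambda r/2$ and contains some $\omega_l$. This point lies in $L$ and to the left of $\omega$. Therefore $c_j$ has a pointer to the set $S(\omega_l)\ni i$, and $\tau_{S(\omega_l)}\le\tau_{S(\omega)}$. Thus $S(\omega)$ is captured. ∎

### B.4 Chaining

When all the certificates of Lemma B.3 exist, (8) gives
$$f(\hat x)=\sqrt{\pi_\emptyset}\,g_\emptyset+\sum_{j=1}^JM\big(\chi^{c_j}-\chi^{c_{j-1}}\big).$$
Also by (8), $Q(\chi^{c_j}-\chi^{c_{j-1}})$ is at most the sum of the two losses, which is at most $12K2^{-j}$.

Apply Lemma B.1 to all the selectors $\chi^{c'}-\chi^{c}$ with $(c,c')\in\mathcal C_{j-1}\times\mathcal C_j$. By (9), the $j$th term contributes at most
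$$C\sqrt{K2^{-j}\cdot K2^jH}=CK\sqrt H$$
to $\mathbb E|f(\hat x)|$.

Given $f$, some certificate is missing with probability at most $J2^{-n}$. This event contributes at most $J2^{-n}\mathbb E\|f\|_\infty\le C\sqrt{\log d}$. Altogether $\mathbb E|f(\hat x)|\le CJK\sqrt H$, which is the claimed bound. ∎

## C Proof of Theorem 5.1

We keep the notation of Appendix B.1. Let
$$q_t(x)=\pi\big\{S:x_S\in\{x^1_S,\dots,x^t_S\}\big\}$$
be the weight of the terms of $f(x)$ revealed by time $t$. It is nondecreasing in $t$ and $\mathcal F_{t-1}$-measurable.

In the next two lemmas, $\pi$ is any mixture of laws under which every site belongs to $S$ independently with a common probability $p\ge1/\ell$. No bound on $\pi_\emptyset$ is needed. The first lemma uses a pointwise form of Shearer's entropy argument (Chung et al., 1986).

**Lemma C.1.** For any $x^1,\dots,x^T$ and $0<\delta<1$, the set $\mathcal A=\{x:q_T(x)>\delta\}$ satisfies
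$$\log|\mathcal A|\le C\ell\log(ndT)\log^2(4/\delta).$$

*Proof.* Let $X$ have the uniform law $\mu$ on $\mathcal A$, with marginals $\mu_S$. Draw $S\sim\pi$ independently. Put $\eta_i=-\log\mu(X_i\mid X_{<i})$ and $\eta(S)=\sum_{i\in S}\eta_i$, so that $\eta([n])=\log|\mathcal A|$. Let $b=\log(4nd/\delta)$.

Each of the following events has probability at most $\delta/4$.

1. $X_S\in\{x^1_S,\dots,x^T_S\}$ and $\mu_S(X_S)\le\delta/(4T)$. This is a union bound over $T$ values.

2. $\mu_S(X_S)e^{\eta(S)}\ge4/\delta$. For fixed $S$, the left side has expectation $\sum_{x\in\mathcal A}\mu_S(x_S)\prod_{i\notin S}\mu(x_i\mid x_{<i})$. Fixing $x_S$ and summing out the other sites from last to first shows that this is at most one.

3. $\max_i\eta_i>b$. This has probability at most $nde^{-b}$.

4. $\max_i\eta_i\le b$ and $\eta(S)\le\frac{\log|\mathcal A|}{2\ell}-b\log\frac4\delta$. Given $X$ with $\max_i\eta_i\le b$, the inequality $1-e^{-z}\ge z/2$ on $[0,1]$ yields $\mathbb Ee^{-\eta(S)/b}\le\exp\big(-\frac{\log|\mathcal A|}{2\ell b}\big)$. Now apply Markov's inequality.

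The event $X_S\in\{x^1_S,\dots,x^T_S\}$ has probability greater than $\delta$, so it can occur while all four events fail. For such an outcome,
$$\frac{\log|\mathcal A|}{2\ell}-b\log\frac4\delta<\eta(S)<\log\frac4\delta+\log\frac{4T}\delta.$$
Rearranging proves the lemma. ∎

The next proof starts to follow a point only when a query makes it relevant, as in Conlon et al. (2019) and Alweiss et al. (2021).

**Lemma C.2.** Every algorithm satisfies $\mathbb E|f(\hat x)|\le C\sqrt{\ell\log(ndT)}$.

*Proof.* For each $j\ge1$, list the points $x$ in the order in which $q_t(x)$ first exceeds $4^{-j}$, breaking ties lexicographically. By Lemma C.1, the list has at most $N_j$ entries, where $N_j$ is deterministic and $\log N_j\le Cj^2\ell\log(ndT)$.

For $a\le N_j$, set $\chi^{j,a}_{S,t}=1$ if all of the following hold, and zero otherwise: the $a$th point $x$ has been listed by time $t$; $q_t(x)\le4^{1-j}$; the pair $(S,t)$ is new; and $x^t_S=x_S$. This is a selector with $Q\le4^{1-j}$.

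Each term of $f(\hat x)$ with positive weight is revealed at a time $t$ with $q_t(\hat x)\in(4^{-j},4^{1-j}]$ for exactly one $j$. Hence $f(\hat x)=\sum_jM(\chi^{j,a_j})$, where $a_j$ is the position of $\hat x$ in list $j$. Lemma B.1 gives
$$\mathbb E|f(\hat x)|\le C\sum_{j\ge1}j2^{-j}\sqrt{\ell\log(ndT)}.\qquad∎$$

**Completing the proof.** Let $J=\lfloor\log_2n\rfloor$. Put $I_j=(2^{-j-1},2^{-j}]$ for $0\le j<J$ and $I_J=[0,2^{-J}]$, and let $\bar p_j=\int_{I_j}p\,w(dp)$. Write $f$ as a sum of independent fields $f_j$, one for the restriction of $w$ to each $I_j$.

For $j<J$, regard the other fields as part of the algorithm's seed. Lemma C.2, together with $w(I_j)\le2^{j+1}\bar p_j$, gives
$$\mathbb Ef_j(\hat x)\le C2^j\sqrt{\bar p_j\log(ndT)}.$$
The nonconstant part of $f_J$ has variance at most $n\bar p_J$. So $\mathbb E\max f_J\le n\sqrt{2\bar p_J\log d}$, and the same bound holds for $j=J$.

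On the other hand, $k_s-k_{s+1}=\int p(1-p)^s\,w(dp)$. This is at least $\bar p_0$ for $s=0$. It is at least $\bar p_j/4$ when $1\le j\le J$ and $2^{j-1}\le s<2^j$. Therefore $G_1\ge\frac14\sum_j2^j\sqrt{\bar p_j}$, and summing the bounds for the $f_j$ proves the theorem. ∎

## D Proof of Theorem 5.2

Below, "with high probability" means with probability tending to one, and $\Phi$ is the standard normal distribution function.

**Part (a).** Take best responses as long as one of them gains more than $n^{-a}$. With high probability $\|f\|_\infty\le n$, and then the process stops within $3n^{a+3}$ evaluations. Truncate it at this budget. Lemma C.2 gives
$$\mathbb E|f(\hat x)|=O(\sqrt{\ell\log n})=o(\sqrt n).$$
By Theorem 4.1, $\mathbb E\max f\ge b_dG_n\ge c\sqrt n$. By the Gaussian Poincaré inequality, $\operatorname{Var}(\max f)\le1$. The claim follows.

**Part (b).** Assume again that $\hat x=x^T$. Put $\rho=1-1/\ell$, $u=\sqrt{\alpha\log n}$ and $R=\lceil\ell\log(Tn^5)\rceil$, so that $T\rho^R\le n^{-5}$.

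Let $g'$ be an independent copy of $g$. Define $f_t$ by replacing, in (2), every variable revealed before query $t$ by its copy. Then $f_t$ has the prior law and is independent of $\mathcal F_{t-1}$.

The difference $f(y)-f_t(y)$ is the revealed part of $f(y)$ minus the same sum for $g'$. The revealed part is $M(\chi)$ for a selector with $Q=q_{t-1}(y)$. Given the run, the sum for $g'$ is Gaussian with variance $q_{t-1}(y)$. Lemma B.1 and the usual Gaussian maximal inequality give
$$\mathbb E\max_{t,y}|f(y)-f_t(y)|\,\mathbf 1[q_{t-1}(y)\le n^{-5}]\le C\sqrt{n^{-5}\log(Td^n)}=o(1/n).$$
So this maximum is at most $1/n$ with high probability. We work on that event.

Let $t$ be the first time at which $x^t$ is within Hamming distance $R$ of $\hat x$. Any $y$ within distance one of $\hat x$ is at distance at least $R$ from all earlier queries, so $q_{t-1}(y)\le T\rho^R\le n^{-5}$.

The event in (b) therefore implies the following, for some $t\le T$ and some $x$ within distance $R$ of $x^t$:
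$$x\text{ is an }(\ell^{-1/2}+2/n)\text{-equilibrium of }f_t\quad\text{and}\quad f_t(x)\le u\sqrt\ell+1/n. \tag{10}$$

Fix $t$, condition on $\mathcal F_{t-1}$, and fix such an $x$. For each site $i$, choose a neighbor $y^i$ that differs from $x$ at $i$. The variables $\zeta_i=f_t(y^i)-\rho f_t(x)$ are uncorrelated, hence independent, and have variance $1-\rho^2\ge1/\ell$.

For large $n$, (10) forces $\zeta_i\le(u+2)/\sqrt\ell$ for every $i$. This has probability at most
$$\Phi(u+2)^n\le\exp\big(-n^{1-\alpha/2-o(1)}\big).$$
The number of pairs $(t,x)$ is at most $T(nd)^R=\exp\big(O(n^{1-\alpha}\log^2n)\big)$. A union bound finishes the proof.

**Part (c).** The singleton sets alone give $G_1\ge\sqrt{n/2}$. Write
$$\sqrt2\,f(x)=g_{[n]}(x)+n^{-1/2}\sum_ig_{\{i\}}(x_i),$$
and put $R=\lceil\log n\rceil$. With high probability, the additive part is at most $\sqrt{\log n}$ at the starting point and varies by at most $n^{-1/3}$ within distance $R+1$ of it. Condition on such an additive part.

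Let $Y$ be the largest value of $g_{[n]}$ among the $D=n(d-1)$ neighbors of the starting point. Then $U=\Phi(Y)^D$ is uniform on $[0,1]$. With high probability $Y$ is of order $\sqrt{\log n}$, and then, for large $n$,
$$\Phi(Y-n^{-1/3})\ge1-2\big(1-\Phi(Y)\big)\ge\Phi(Y)^3.$$

After each move, the current point is the best one seen so far. Within the first $R$ moves, a further move therefore requires one of at most $D$ unseen values of $g_{[n]}$ to exceed $Y-n^{-1/3}$. This has conditional probability at most $1-U^3$. The probability of making $R$ moves is thus at most $\mathbb E(1-U^3)^{R-1}+o(1)$, which tends to zero.

A shorter walk sees at most $n^3$ values of $g_{[n]}$, and these form a sequence of independent standard Gaussians. With high probability all of them are $O(\sqrt{\log n})$. ∎
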